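\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\tv}{\boldsymbol{\theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{Policy-Adaptive Online Control of Storage Systems via the Holding Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar storage system with adversarial arrivals, adversarial convex
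costs, and withdrawals limited by the current stock. Known regret bounds against
Simplex Disturbance-Action Control (SDAC) policies grow with the retention time
$\tau=(1-\alpha)^{-1}$ of the device, and the optimal worst-case rate is
$\min\{T,\tau\}^{3/2}\sqrt T$. We replace the retention time by a property of the
comparator. If a policy still stores $s_i$ units of a unit arrival at age $i$, its
\emph{holding norm} is $N=(\sum_{i=2}^T i^2s_i^2)^{1/2}$. For any $B\ge1$, we give
one feasible controller with regret
$O\bigl(\sqrt T\,(B+N\sqrt{\log(2+N/B)})\bigr)$ against all infinite-memory SDAC
policies simultaneously. The bound is uniform in $\alpha\in(0,1]$ and so covers
lossless storage. We prove that the logarithm cannot be removed. For
$\alpha\ge1/2$ and every reference policy, we also show that the minimax regret
against the policies that store no more than it does is $\Theta(N\sqrt T)$. The
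known worst-case rate is the case in which the reference never withdraws. For
$\alpha\ge1$, the controller competes with all stabilizing feedback gains at once.
\end{abstract}

\begin{IEEEkeywords}
Online control, storage systems, disturbance-action policies, comparator-adaptive
regret, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Problem Setting}
\IEEEPARstart{G}{ood} storage devices lose little of what they hold, and an
ordinary queue loses nothing. Existing regret guarantees for storage control are
weakest for exactly these systems.

Let $\alpha$ be the fraction of stock retained per period, and let
$\tau=(1-\alpha)^{-1}$. Asgari and Neely \cite{AN} introduced \emph{Simplex
Disturbance-Action Control} (SDAC) and proved regret
$O(\tau^{3/2}\sqrt{T\log(H+1)})$ against SDAC policies with memory $H$. Asgari
\cite{A} then showed that the minimax rate is $\min\{T,\tau\}^{3/2}\sqrt T$. This
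rate is at least linear in $T$ once $\tau\ge T^{1/3}$.

The lower bound in \cite{A} uses the policy that never withdraws. Policies of
practical interest usually spend an arrival long before it would leak away. We ask
what it costs to compete with such policies, and whether a controller can achieve
that cost without knowing which of them is best. We answer both questions up to
constant factors in terms of one norm of the policy's impulse response.

\subsection{Model and Information Pattern}
The stock $x_t$, withdrawal $u_t$, and arrival $w_t\in[0,1]$ obey
\[
x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t.
\]
The controller commits to $u_t$ first. It then pays a convex cost $c_t(x_t,u_t)$
and sees $w_t$ and one subgradient of $c_t$ at the realized pair. This is the model
of \cite{AN}, except that we allow $\alpha=1$ and need no access to the cost at
other points. Section~\ref{sec:model} gives the details.

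\subsection{Contributions}
Let $s_i$ be the stock that a policy keeps from a unit arrival at age $i$, and call
$N=(\sum_{i=2}^Ti^2s_i^2)^{1/2}$ its \emph{holding norm}. The rates below treat the
cost constants as fixed.
\begin{itemize}
\item \textbf{Policy-adaptive regret.}
For each $B\ge1$, one deterministic controller has regret
\[
O\Bigl(\sqrt T\bigl(B+N\sqrt{\log(2+N/B)}\bigr)\Bigr)
\]
against every SDAC policy, uniformly in $\alpha\le1$ (Theorem~\ref{thm:main}).
Taking $B=\min\{T,\tau\}^{3/2}$ recovers the rate of \cite{A}. Taking $B=1$ gives
$O(H^{3/2}\sqrt{T\log(2H)})$ against all policies that spend each arrival within
$H$ periods, for all $H$ at once and with no dependence on $\tau$.

\item \textbf{Matching lower bounds.}
For $\alpha\in[1/2,1]$ and any reference policy, the minimax regret against the
policies that store no more than it does is $\Theta(N\sqrt T)$
(Corollary~\ref{cor:minimax}). For lossless storage, this gives necessary and
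sufficient conditions for sublinear regret and for $\sqrt T$ regret. The logarithm
in the adaptive bound is also necessary (Theorem~\ref{thm:price}).

\item \textbf{Online gain selection.}
For $\alpha\ge1$, \cite{AN} fixes a feedback gain and leaves its selection open.
Our controller competes with every stabilizing gain simultaneously
(Corollary~\ref{cor:gain}).
\end{itemize}

The main difficulty is that a policy can hold stock on many time scales. Bounding
the regret on each scale separately adds the contributions, whereas the holding
norm adds their squares. We obtain the smaller quantity by showing that the
adversary cannot be unpredictable on many scales at the same time
(Lemma~\ref{lem:scales}).

\subsection{Related Work}

\paragraph{Storage control}
The model, the SDAC class, and the independent-sign lower bound come from
\cite{AN}. The closest result is \cite{A}, and we use two of its ideas. Our
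single-scale planner uses its decay-weighted gradient step. Our lower bounds use
its four-phase block, with a longer clearing phase so that blocks of different
lengths can be combined. The bounds in both papers are uniform over the policy
class and assume $\alpha<1$. Fixed-fraction rules for energy harvesting \cite{SO}
and deadline filters for packet scheduling \cite{KS} are policies whose holding
norm stays bounded as $\alpha\uparrow1$.

\paragraph{Online control}
Regret against disturbance-action policies was developed by Agarwal et al.\
\cite{Ag}. Describing a policy by its closed-loop response is standard in system
level synthesis \cite{SLS}, and reductions from control or memory to delayed
feedback appear in \cite{FS,Ab}. Xu \cite{Xu} competes with an $\ell_1$ ball of
responses with no common decay rate. That method uses unconstrained inputs to steer
the state onto a reference, which is not possible here when the stock is too low.
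The $2$-effective memory capacity of Kumar et al.\ \cite{KDK} has the same
algebraic form as the holding norm. It is a property of the dynamics, it enters
their bound under a square root together with a further memory-dependent factor,
and their lower bound is for a worst-case instance.

\paragraph{Online learning}
Comparator-dependent bounds with a $\sqrt{\log}$ factor, and the large-deviation
argument showing that it is needed, are known in unconstrained online linear
optimization \cite{SM,MO}. We also use optimistic gradient steps \cite{Ch,RS},
interleaved learners for delayed feedback \cite{WO}, and be-the-leader accounting
\cite{KV}. Optimism and delay were combined in \cite{Fl}.

\paragraph{Harmonic analysis}
Lemma~\ref{lem:scales} is a square-function estimate for bilinear averages. Its
proof adapts the box-norm telescoping argument of Kova\v{c} \cite{Ko}; see also
\cite{DKST}. We include a direct proof of the version that we need.

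\section{Model and Regret Benchmark}
\label{sec:model}

Write $[n]=\{1,\ldots,n\}$ and $[z]_+=\max\{z,0\}$. Unmarked norms are Euclidean,
unmarked logarithms are natural, and $C,c>0$ denote absolute constants. Fix an
integer $T\ge4$ and a known $\alpha\in(0,1]$. Set $\tau=(1-\alpha)^{-1}$, with
$\tau=\infty$ if $\alpha=1$. Starting from $x_1=0$, a feasible trajectory satisfies
\begin{equation}
\label{eq:dyn}
x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t
\end{equation}
for $t\in[T]$. The arrivals lie in $[0,1]$, and $w_t=0$ for $t\notin[T]$.

Each cost $c_t:\mathbb{R}_{\ge0}^2\to\mathbb{R}$ is convex. After choosing $u_t$,
the controller receives $w_t$ and a subgradient
\[
(\zeta_t^x,\zeta_t^u)\in\partial c_t(x_t,u_t),\qquad
|\zeta_t^x|\le L_x,\quad|\zeta_t^u|\le L_u,
\]
where $L_x,L_u>0$ are known. The cost assumptions of \cite{AN} imply this one. Put
\[
L\triangleq L_x+(1+\alpha)L_u.
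\]

Let $\mathcal{M}_\infty$ be the set of nonnegative sequences $\mm=(m_i)_{i\ge1}$
with sum at most one. The SDAC policy $\mm$ plays
\[
u_t(\mm)=\sum_{i\ge1}m_i\alpha^iw_{t-i}.
\]
This class contains the finite-memory classes of \cite{AN}. The unit vector $\ev_H$
is the policy that withdraws each arrival at age $H$. Let $J_T(\mm)$ be the total
cost of $\mm$ along its own trajectory, and let $J_T^{\mathrm{on}}$ be the total
cost of the controller. We measure regret against each policy separately:
\[
\Reg_T(\mm)\triangleq J_T^{\mathrm{on}}-J_T(\mm).
\]
Our upper bounds hold on every realized sequence of arrivals and costs. Our lower
bounds use sequences fixed in advance.

\section{Responses and the Holding Norm}
\label{sec:resp}

\subsection{From SDAC Policies to Responses}
For $n\in[T]$, let $\cS_n$ be the compact convex set of sequences $\sv$ with
\[
s_1=1,\qquad 0\le s_{i+1}\le\alpha s_i,\qquad s_i=0\ \text{ for }i>n.
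\]
The \emph{response} of $\mm$ is the element $\sv(\mm)\in\cS_T$ given by
\[
s_i(\mm)=\alpha^{i-1}\Bigl(1-\sum_{j<i}m_j\Bigr),\qquad i\in[T].
\]
We have $\alpha s_i-s_{i+1}=\alpha^im_i$ for $i<T$, and every element of $\cS_T$ is
the response of some policy. Define
\begin{equation}
\label{eq:norm}
N(\sv)\triangleq\Bigl(\sum_{i=2}^Ti^2s_i^2\Bigr)^{1/2},\qquad
N(\mm)\triangleq N(\sv(\mm)).
\end{equation}
Age one is left out because all policies agree there. We write $\mm\preceq\bar\mm$
if $\sv(\mm)\le\sv(\bar\mm)$ coordinatewise.

\subsection{Plans and Structural Properties}
Our controller gives each arrival its own response, which we call its \emph{plan}.
Proofs not given in this section are in Appendix~\ref{app:resp}.

\begin{lemma}[Feasibility of arbitrary plans]
\label{lem:feas}
For any plans $\sv^1,\sv^2,\ldots\in\cS_T$, the actions
\begin{equation}
\label{eq:action}
u_t=\sum_{i=1}^{t-1}\bigl(\alpha s_i^{t-i}-s_{i+1}^{t-i}\bigr)w_{t-i}
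\end{equation}
are feasible and produce the states $x_t=\sum_{i=1}^{t-1}s_i^{t-i}w_{t-i}$.
\end{lemma}

\begin{proof}
The state formula holds at $t=1$. If it holds at $t$, then $u_t\ge0$ and
$\alpha x_t-u_t=\sum_is_{i+1}^{t-i}w_{t-i}\ge0$. Adding $w_t=s_1^tw_t$ gives the
formula at $t+1$.
\end{proof}

In particular, a policy with response $\sv$ has state
$x_t(\sv)=\sum_is_iw_{t-i}$ for $t\le T+1$. Thus $\mm\preceq\bar\mm$ means that
$\mm$ never stores more than $\bar\mm$, whatever the arrivals.

\begin{lemma}[Reduction to linear state costs]
\label{lem:linear}
Set the subgradients at times $0$ and $T+1$ to zero, and let
$\gamma_t\triangleq(\zeta_t^x+\alpha\zeta_t^u-\zeta_{t-1}^u)/L$. Then
$|\gamma_t|\le1$, and every feasible controller satisfies
\[
\Reg_T(\mm)\le L\sum_{t=1}^{T+1}\gamma_t\bigl(x_t-x_t(\sv(\mm))\bigr).
\]
\end{lemma}

A \emph{planner} is a rule that chooses $\sv^r$ from
$(w_t,\gamma_t)_{1\le t\le r}$. Its actions \eqref{eq:action} are causal. Its
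linear regret over $\ell$ periods is
\[
R_\ell(\sv)\triangleq\sum_{t=1}^{\ell}\gamma_t
\sum_{i=1}^{t-1}\bigl(s_i^{t-i}-s_i\bigr)w_{t-i}.
\]

\begin{lemma}[Tail bounds]
\label{lem:tails}
Let $\sv\in\cS_T$ satisfy $N(\sv)\le\rho$. For all positive integers $n$ and
$\ell$,
\begin{gather}
s_{n+1}\le2\rho n^{-3/2},\qquad\sum_{i>n}s_i\le\rho/\sqrt n,\label{eq:tail}\\
\sum_{i\ge1}\min\{i,\ell\}s_i\le1+\rho\sqrt n+\rho\ell/\sqrt n,\label{eq:carry}\\
\sum_{i=1}^ni^2\alpha^{i-1}\le2\min\{n,\tau\}^3.\label{eq:geom}
\end{gather}
\end{lemma}

The coefficient of $s_i^r$ in the linear cost is the product $w_r\gamma_{r+i}$. The
next lemma uses this product form to bound the variation of window averages, summed
over all scales, with no factor for the number of scales.

\begin{lemma}[Variation across scales]
\label{lem:scales}
Let $w,\gamma:\mathbb{Z}\to[-1,1]$ vanish outside $[\ell]$. Define
\begin{align*}
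D_{t,i}^n&\triangleq\frac1n\sum_{r=t}^{t+n-1}w_r\gamma_{r+i},\\
V(n)&\triangleq\frac1n\sum_{t\in\mathbb{Z}}\sum_{i=1}^n
\bigl(D_{t,i}^n-D_{t-2n,i}^n\bigr)^2.
\end{align*}
Then $\sum_{k\ge0}V(4^kn_0)\le128\,\ell$ for every integer $n_0\ge1$.
\end{lemma}

\section{Online Policy-Adaptive Controller}
\label{sec:alg}

We build a planner for one time scale, then a planner for a ball
$\{N\le\rho\}$, and finally a rule that selects $\rho$ online. Both planners take a
real tuning parameter $h\in[1,T]$.

\paragraph{Single-scale planner $\mathsf{One}(n,h)$}
Let $\nu=\min\{n,\tau\}$,
$\|\sv\|_\alpha^2=\sum_{i\le n}s_i^2/\alpha^{i-1}$, and
$\boldsymbol{\phi}_t=(\gamma_tw_{t-i})_{i\in[n]}$. From any $\sv^0\in\cS_n$, update
\begin{equation}
\label{eq:one}
\sv^t=\operatorname*{arg\,min}_{\sv\in\cS_n}
\Bigl\{\frac{\langle\boldsymbol{\phi}_t,\sv\rangle}{\sqrt{\nu h}}
+\frac12\|\sv-\sv^{t-1}\|_\alpha^2\Bigr\}.
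\end{equation}

\paragraph{Multiscale planner $\mathsf{Ball}(\rho,h)$}
Given $\rho\ge1$, set
\[
H=\lfloor h\rfloor,\qquad\nu=\min\{H,\tau\},\qquad
n_0=\lceil(16\rho)^{2/3}\rceil,
\]
so that $16\rho\le n_0^{3/2}\le32\rho$. If $\nu<2n_0$, run $\mathsf{One}(H,h)$.
Otherwise, set
\[
n_k=4^kn_0,\qquad\beta_k=4\rho n_k^{-3/2}\le\tfrac14\,8^{-k},
\]
and let $K\ge0$ be the largest index with $n_K\le\nu/2$. Let $\pv^r$ and $\vv^r$ be
the plans of $\mathsf{One}(n_0,h)$ and $\mathsf{One}(H,h)$, respectively.

For each $k\in[K]$, run the following learner with $n=n_k$ and
$\eta=\rho/(n\sqrt h)$. Its decision set is the compact convex set
\[
\mathcal{Y}_k=\bigl\{(\sqrt n\,b,\;b\sv):0\le b\le\beta_{k-1},\ \sv\in\cS_n\bigr\}
\subset\mathbb{R}^{1+n}.
\]
With $\gv_r=(w_r\gamma_{r+i})_{i\ge1}$, define
\[
\hat\gv_r=\Bigl(-\frac{\langle\gv_r,\pv^r\rangle}{\sqrt n},
g_{r,1},\ldots,g_{r,n}\Bigr),\qquad
\Gv_t=\frac1n\sum_{r=t}^{t+n-1}\hat\gv_r,
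\]
where $\hat\gv_r=\mathbf{0}$ for $r\le0$. Let $\Pi$ be Euclidean projection onto
$\mathcal{Y}_k$. Set $\tv_t=\mathbf{0}$ for $t\le1-n$, and for $t\ge2-n$ set
\begin{equation}
\label{eq:opt}
\begin{aligned}
\yv_t&=\Pi(\tv_{t-2n}-\eta\Gv_{t-2n}),\\
\tv_t&=\Pi(\tv_{t-2n}-\eta\Gv_t).
\end{aligned}
\end{equation}
The output for arrival $r$ is
\[
(\sqrt n\,b_k^r,\;\zv_k^r)=\frac1n\sum_{t=r-n+1}^r\yv_t\in\mathcal{Y}_k.
\]
Both $\Gv_t$ and $\tv_t$ are known at the end of time $t+2n-1$. Hence $\yv_t$ is
known at the end of time $t-1$, and the output is available when needed. The plan
for arrival $r$ is
\begin{equation}
\label{eq:mix}
\sv^r=\beta_K\vv^r+\Bigl(1-\beta_K-\sum_{k=1}^Kb_k^r\Bigr)\pv^r
+\sum_{k=1}^K\zv_k^r.
\end{equation}
Since $\sum_k\beta_k\le2/7$, this is a convex combination of elements of $\cS_H$.

\paragraph{Radius selection and actions}
Fix $B\ge1$ and let $\Gamma=10^7$. For $0\le j\le\lceil\frac32\log_2T\rceil$, put
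\[
\rho_j=2^jB,\qquad h_j=\frac{T}{j+1},\qquad\psi_j=\Gamma\rho_j\sqrt{T(j+1)}.
\]
Because $T\ge4$, each $h_j$ lies in $[1,T]$. At the end of time $t$, compute
\begin{align*}
F_t(\rho_j)&=\min\Bigl\{\sum_{r=1}^t\gamma_rx_r(\sv):
\sv\in\cS_T,\ N(\sv)\le\rho_j\Bigr\},\\
\Phi_t(j)&=F_t(\rho_j)+\Bigl(1+\frac{t}{32T}\Bigr)\psi_j.
\end{align*}
Let $j_t$ be the smallest minimizer of $\Phi_t$, so that $j_0=0$.

Time is divided into epochs $\{a+1,\ldots,a'\}$, the first with $a=0$. An epoch has
\emph{level} $j=j_a$. It ends at the first $a'>a$ with $|j_{a'}-j|\ge2$, or at
$a'=T+1$ if there is no earlier such time. At time $a+1$, the controller empties
the storage by playing $u_{a+1}=\alpha x_{a+1}$. It starts a new copy of
$\mathsf{Ball}(4\rho_j,h_j)$ on the data $(w_t,\gamma_t)_{t>a}$ and plays that
copy's actions \eqref{eq:action} for the rest of the epoch.

The true state equals the state of this copy from time $a+2$ through time $a'+1$.
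The controller is therefore causal and, by Lemma~\ref{lem:feas}, feasible.

\section{Regret Upper Bounds}
\label{sec:upper}

Our main result follows. The proofs for this section are in
Appendix~\ref{app:upper}.

\begin{theorem}[Policy-adaptive regret]
\label{thm:main}
Let $\alpha\in(0,1]$, $T\ge4$, and $B\ge1$. On every admissible sequence, the
controller of Section~\ref{sec:alg} satisfies, for all $\mm\in\mathcal{M}_\infty$,
\[
\Reg_T(\mm)\le CL\sqrt T
\Biggl(B+N(\mm)\sqrt{\log\Bigl(2+\frac{N(\mm)}{B}\Bigr)}\Biggr),
\]
where $C$ is an absolute constant.
\end{theorem}

The proof applies the next lemma in each epoch and pays for the restarts with the
curvature of the penalties $\psi_j$.

\begin{lemma}[Regret on a holding-norm ball]
\label{lem:ball}
The states of $\mathsf{Ball}(\rho,h)$ are at most $100\rho$. For every $\ell\ge1$
and every $\sv\in\cS_T$ with $N(\sv)\le\rho$,
\[
R_\ell(\sv)\le4400\,\rho\bigl(\sqrt h+\ell/\sqrt h\bigr).
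\]
\end{lemma}

\begin{corollary}[Worst-case and deadline policies]
\label{cor:cases}
With $B=\min\{T,\tau\}^{3/2}$, every $\mm\in\mathcal{M}_\infty$ satisfies
\[
\Reg_T(\mm)\le CL\min\{T,\tau\}^{3/2}\sqrt T.
\]
With $B=1$, for every $H\ge1$ and every $\mm$ with $\sum_{i\le H}m_i=1$,
\[
\Reg_T(\mm)\le CLH^{3/2}\sqrt{T\log(2H)}.
\]
\end{corollary}

The first bound is the rate of \cite{A}. For fixed $H$, the second remains
$O(\sqrt T)$ as $\alpha\uparrow1$, while the first grows to order $T^2$.

\section{Minimax Regret Lower Bounds}
\label{sec:lower}

For a reference policy $\bar\mm\in\mathcal{M}_\infty$, define
\[
\mathfrak{R}_T(\bar\mm)\triangleq\inf_{\mathcal{A}}\sup_{(w_t,c_t)}
\E_{\mathcal{A}}\Bigl[\sup_{\mm\preceq\bar\mm}\Reg_T(\mm)\Bigr].
\]
The supremum is over deterministic admissible sequences. Throughout this section,
$\mathcal{A}$ ranges over causal feasible controllers, which may randomize and may
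see the whole function $c_t$ after acting. The proofs are in
Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for every reference policy]
\label{thm:lower}
For all $\alpha\in(0,1]$, $T\ge4$, and $\bar\mm\in\mathcal{M}_\infty$,
\[
\mathfrak{R}_T(\bar\mm)\ge cL_xN(\bar\mm)\sqrt T.
\]
\end{theorem}

\begin{corollary}[The holding norm determines the minimax regret]
\label{cor:minimax}
If $\alpha\in[1/2,1]$, then for every $\bar\mm\in\mathcal{M}_\infty$,
\[
cL_xN(\bar\mm)\sqrt T\le\mathfrak{R}_T(\bar\mm)\le CLN(\bar\mm)\sqrt T.
\]
\end{corollary}

For $\bar\mm=\mathbf{0}$, the benchmark is all of $\mathcal{M}_\infty$ and
$N(\bar\mm)=\Theta(\min\{T,\tau\}^{3/2})$. This case is the infinite-memory minimax
theorem of \cite{A}.

\begin{remark}[Lossless storage]
Let $\alpha=1$, fix $\bar\mm$, and put $\bar s_i=1-\sum_{j<i}\bar m_j$. By
Corollary~\ref{cor:minimax},
\begin{align*}
\mathfrak{R}_T(\bar\mm)=O(\sqrt T)&\iff\textstyle\sum_ii^2\bar s_i^2<\infty,\\
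\mathfrak{R}_T(\bar\mm)=o(T)&\iff i\bar s_i\to0.
\end{align*}
The second line uses $N(\bar\mm)^2\ge T^3\bar s_T^2/3$ in one direction and
Ces\`aro averaging in the other. For $\bar s_i=i^{-p}$, the minimax regret has
order $\sqrt T$ if $p>3/2$, order $\sqrt{T\log T}$ if $p=3/2$, and order $T^{2-p}$
if $0\le p<3/2$.
\end{remark}

A controller that does better against short-holding policies must pay the logarithm
in Theorem~\ref{thm:main} against long-holding ones.

\begin{theorem}[Price of adaptation]
\label{thm:price}
Let $B>0$, and suppose that $\E_{\mathcal{A}}[\Reg_T(\ev_1)]\le BL_x\sqrt T$ on
every admissible sequence. Let $H\le\tau/2$ be a positive multiple of four, and
suppose that
\[
d\triangleq\Bigl\lfloor\min\Bigl\{\frac TH,\ \log_{24}\frac{H^{3/2}}{400B}\Bigr\}
\Bigr\rfloor\ge1.
\]
Then, on some deterministic admissible sequence,
\[
\E_{\mathcal{A}}[\Reg_T(\ev_H)]\ge\frac{L_x}{400}H^{3/2}\sqrt{dT}.
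\]
\end{theorem}

Here $N(\ev_1)=0$ and $N(\ev_H)=\Theta(H^{3/2})$. The tradeoff between $B$ and $N$
in Theorem~\ref{thm:main} is thus optimal up to constants when $H^{3/2}/B$ exceeds
an absolute constant and $T\ge H\log(H^{3/2}/B)$.

\section{Discussion and Extensions}
\label{sec:ext}

\paragraph{Arbitrary retention and gain selection}
Now allow any $\alpha>0$. Call a gain $\kappa\in[0,\alpha]$ stabilizing if
$\alpha-\kappa<1$, and put $\tau_\kappa=(1-\alpha+\kappa)^{-1}$. For a fixed gain,
\cite{AN} proposes policies of the form
\begin{equation}
\label{eq:gain}
u_t=\kappa x_t+\sum_{i\ge1}m_i(\alpha-\kappa)^iw_{t-i},\qquad
\mm\in\mathcal{M}_\infty.
\end{equation}
The case $\mm=\mathbf{0}$ is the fixed-fraction policy.

\begin{corollary}[All gains simultaneously]
\label{cor:gain}
For every $\alpha>0$, one feasible controller has regret at most
$CL\tau_\kappa^{3/2}\sqrt{T\log(2\tau_\kappa)}$ against every policy
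\eqref{eq:gain}, for all stabilizing gains $\kappa$.
\end{corollary}

\begin{proof}
The state of \eqref{eq:gain} is $\sum_is_iw_{t-i}$ with
$s_i=(\alpha-\kappa)^{i-1}(1-\sum_{j<i}m_j)$. By \eqref{eq:geom} with retention
$\alpha-\kappa$, we have $N(\sv)^2\le2\tau_\kappa^3$. If $\alpha\le1$, then
$\sv\in\cS_T$. States determine actions through \eqref{eq:dyn}, so
Theorem~\ref{thm:main} with $B=1$ applies.

If $\alpha>1$, write $u_t=(\alpha-1)x_t+v_t$ with $0\le v_t\le x_t$. These actions
are feasible, and $(x_t,v_t)$ follows \eqref{eq:dyn} with retention one. The cost
is convex in $(x,v)$, with subgradient bounds $L_x+(\alpha-1)L_u$ and $L_u$, so $L$
is unchanged. The sequence $\sv$ is nonincreasing, so it is a response of this
system. Apply Theorem~\ref{thm:main} to it with $B=1$.
\end{proof}

\paragraph{Limitations}
The upper and lower bounds match up to a factor of order $L/L_x$, so we do not
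determine the separate dependence on $L_u$. Theorem~\ref{thm:lower} concerns all
policies dominated by a reference, and a smaller family may be easier. Our absolute
constants are large and have not been optimized. Each period requires $O(\log T)$
convex programs with $O(T)$ variables, which is more work than the updates in
\cite{AN,A}. Finally, the model has no capacity limit.

\section{Conclusion}
The cost of competing with a storage policy is set by how long that policy holds
its resource. For $\alpha\in[1/2,1]$, the minimax regret against the policies
dominated by a reference is of order $N\sqrt T$, where $N$ is the holding norm of
the reference. One controller attains this rate for all references at once, up to
an additive $O(\sqrt T)$ term and an unavoidable $\sqrt{\log(2+N)}$ factor. These
guarantees require no leakage.

\appendices
\section{Proofs for Responses and the Holding Norm}
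\label{app:resp}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\Delta_t=x_t-x_t(\sv(\mm))$. By \eqref{eq:dyn},
$u_t-u_t(\mm)=\alpha\Delta_t-\Delta_{t+1}$. Convexity gives
\[
\Reg_T(\mm)\le\sum_{t=1}^T
\bigl[\zeta_t^x\Delta_t+\zeta_t^u(\alpha\Delta_t-\Delta_{t+1})\bigr].
\]
The coefficient of $\Delta_t$ is $L\gamma_t$, and the definition of $L$ gives
$|\gamma_t|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
For $2\le i\le T$, monotonicity gives
$\rho^2\ge s_i^2\sum_{j=2}^ij^2\ge s_i^2i^3/3$. This proves the first part of
\eqref{eq:tail}. The second part follows from Cauchy--Schwarz and
$\sum_{i>n}i^{-2}\le1/n$. For \eqref{eq:carry}, the term $i=1$ equals one, the
terms $2\le i\le n$ sum to at most $\rho\sqrt n$ by Cauchy--Schwarz, and the rest
sum to at most $\ell\sum_{i>n}s_i$. The sum in \eqref{eq:geom} is at most $n^3$.
For $\alpha<1$, it is also at most the full series $(1+\alpha)\tau^3$.
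\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Let $f_t=(w_t,\gamma_t)^\top$. For positive integers $a,b$, define
\begin{align*}
Q_t^a(y,y')&=\frac1a\sum_{r=0}^{a-1}f_{t+r+y}f_{t+r+y'}^\top,\\
E(a,b)&=\sum_{t\in\mathbb{Z}}\frac1{b^2}\sum_{y,y'=0}^{b-1}\|Q_t^a(y,y')\|_F^2.
\end{align*}
Expanding the Frobenius norm gives a second expression:
\[
E(a,b)=\sum_{t}\frac1{a^2}\sum_{r,r'=0}^{a-1}
\Bigl(\frac1b\sum_{y=0}^{b-1}\langle f_{t+r+y},f_{t+r'+y}\rangle\Bigr)^2.
\]
For an integer $p\ge1$, an average of length $pa$ is the mean of $p$ translates of
an average of length $a$. Jensen's inequality and translation invariance of the sum
over $t$ therefore give $E(pa,b)\le E(a,b)$ from the first expression. In the same
way, the second gives $E(a,pb)\le E(a,b)$. Hence
\begin{equation}
\label{eq:energy}
0\le E(a,b)\le E(1,1)=\sum_t\|f_t\|^4\le4\ell.
\end{equation}

Fix $y,y'$ and omit them from the notation. Since
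$Q_t^{4n}=\frac14\sum_{p=0}^3Q_{t+pn}^n$, the variance identity gives
\begin{multline*}
\frac14\sum_{p=0}^3\|Q_{t+pn}^n\|_F^2-\|Q_t^{4n}\|_F^2\\
=\frac1{16}\sum_{0\le p<p'\le3}\|Q_{t+pn}^n-Q_{t+p'n}^n\|_F^2.
\end{multline*}
Keep only $(p,p')=(0,2)$ and $(1,3)$, sum over $t$, and average over $y,y'$. This
yields
\begin{multline*}
E(n,2n)-E(4n,2n)\\
\ge\frac1{32n^2}\sum_t\sum_{y,y'=0}^{2n-1}
\|Q_t^n(y,y')-Q_{t-2n}^n(y,y')\|_F^2.
\end{multline*}
The $(1,2)$ entry of $Q_t^n(y,y+i)$ is $D_{t+y,i}^n$. Keeping only these entries,
for $0\le y<n$ and $i\in[n]$, bounds the right side below by $V(n)/32$. Since
$E(4n,8n)\le E(4n,2n)$,
\[
V(n)\le32\bigl[E(n,2n)-E(4n,8n)\bigr].
\]
The sum over $n=4^kn_0$ telescopes, and \eqref{eq:energy} completes the proof.
\end{proof}

\section{Proofs for the Regret Upper Bounds}
\label{app:upper}

Throughout, write $\Lambda=\sqrt h+\ell/\sqrt h$.

\begin{lemma}[Single-scale regret]
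\label{lem:one}
For every $\sv\in\cS_n$, the planner $\mathsf{One}(n,h)$ satisfies
$R_\ell(\sv)\le2\min\{n,\tau\}^{3/2}\Lambda$.
\end{lemma}

\begin{proof}
Let $\nu=\min\{n,\tau\}$ and $\eta=(\nu h)^{-1/2}$. Since
$\sum_{i\le n}\alpha^{i-1}\le\nu$, both the diameter of $\cS_n$ in
$\|\cdot\|_\alpha$ and the dual norm of $\boldsymbol{\phi}_t$ are at most
$\sqrt\nu$. First-order optimality in \eqref{eq:one} gives
$\|\sv^t-\sv^{t-1}\|_\alpha\le\eta\sqrt\nu$ and
\[
2\eta\langle\boldsymbol{\phi}_t,\sv^t-\sv\rangle
\le\|\sv-\sv^{t-1}\|_\alpha^2-\|\sv-\sv^t\|_\alpha^2.
\]
Thus $\sum_{t\le\ell}\langle\boldsymbol{\phi}_t,\sv^t-\sv\rangle\le\nu/(2\eta)$.

Replacing $s_i^t$ by $s_i^{t-i}$ turns this sum into $R_\ell(\sv)$. Each increment
of coordinate $i$ occurs in at most $i$ of the differences $s_i^t-s_i^{t-i}$. By
Cauchy--Schwarz and \eqref{eq:geom}, the replacement costs at most
\[
\sum_{t\le\ell}\sum_{i\le n}i\,|s_i^t-s_i^{t-1}|
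\le\ell\sqrt{2\nu^3}\,\eta\sqrt\nu.
\]
The total is $\nu^{3/2}(\sqrt h/2+\sqrt2\,\ell/\sqrt h)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By \eqref{eq:tail}, setting $s_i=0$ for $i>H$ changes $R_\ell(\sv)$ by at most
$\rho\ell/\sqrt H\le2\rho\Lambda$. It does not increase $N(\sv)$. We pay this amount
and assume $\sv\in\cS_H$.

If $\nu<2n_0$, the states are at most $\nu\le64\rho$, and Lemma~\ref{lem:one} gives
regret at most $2(2n_0)^{3/2}\Lambda\le182\rho\Lambda$. From now on, assume
$\nu\ge2n_0$, so that $2n_K\le\nu<8n_K$. Bounding \eqref{eq:mix} coordinatewise
shows that every state is at most
\[
\beta_K\nu+n_0+\sum_{k=1}^K\beta_{k-1}n_k\le32\rho+32\rho+32\rho.
\]

\emph{Step 1: Decomposition of the comparator.}
The sequence $q_i=s_i/\alpha^{i-1}$ is nonincreasing, with $q_1=1$. For $k\le K$,
Bernoulli's inequality and $n_k\le\tau/2$ give $\alpha^{n_k}\ge1/2$. By
\eqref{eq:tail},
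\begin{equation}
\label{eq:q}
q_{n_k+1}\le2s_{n_k+1}\le\beta_k.
\end{equation}
Let $\tilde q_i=[q_i-\beta_K]_+$ and $\lambda_k=\tilde q_{n_k+1}$, so that
$\lambda_K=0$. Put $\lambda_{-1}=1-\beta_K$. For $0\le k\le K$, define
$b_k=\lambda_{k-1}-\lambda_k$ and
\[
z_{k,i}=\alpha^{i-1}
\bigl(\min\{\tilde q_i,\lambda_{k-1}\}-\min\{\tilde q_i,\lambda_k\}\bigr).
\]
The factor in parentheses is nonincreasing in $i$, equals $b_k$ at $i=1$, and
vanishes for $i>n_k$. Hence $\zv_k\in b_k\cS_{n_k}$. Write $\zv_0=b_0\pv$ with
$\pv\in\cS_{n_0}$, and define $\vv\in\cS_H$ by
$\beta_Kv_i=\alpha^{i-1}\min\{q_i,\beta_K\}$. Then
\[
\sv=\beta_K\vv+b_0\pv+\sum_{k=1}^K\zv_k,\qquad\beta_K+\sum_{k=0}^Kb_k=1.
\]
For $k\ge1$, \eqref{eq:q} gives $b_k\le2s_{n_{k-1}+1}\le\beta_{k-1}$. For
$n\ge2$, monotonicity gives $n^3s_{n+1}^2\le8\sum_{n/2<i\le n}i^2s_i^2$. These
index ranges are disjoint for $n=n_0,n_1,\ldots$, so
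\begin{equation}
\label{eq:bk}
\sum_{k=1}^Kn_k^3b_k^2\le64\cdot4\cdot8\,\rho^2=2048\rho^2.
\end{equation}

\emph{Step 2: Decomposition of the regret.}
Replace $(w_t,\gamma_t)$ by zero for $t>\ell$. By causality, this changes neither
the first $\ell$ plans nor $R_\ell(\sv)$. Now
$R_\ell(\sv)=\sum_r\langle\gv_r,\sv^r-\sv\rangle$, and \eqref{eq:mix} gives
\begin{multline*}
\sv^r-\sv=\beta_K(\vv^r-\vv)+b_0(\pv^r-\pv)\\
+\sum_{k=1}^K\bigl[\zv_k^r-\zv_k-(b_k^r-b_k)\pv^r\bigr].
\end{multline*}
By Lemma~\ref{lem:one}, the first two terms contribute at most
$2\beta_K\nu^{3/2}\Lambda\le182\rho\Lambda$ and
$2n_0^{3/2}\Lambda\le64\rho\Lambda$. Let $R^{(k)}$ be the contribution of the $k$th
bracket.

\emph{Step 3: One intermediate scale.}
Fix $k\in[K]$, and let $n=n_k$ and $\yv=(\sqrt n\,b_k,\zv_k)\in\mathcal{Y}_k$. Then
$\|\yv\|^2\le2nb_k^2$. Exchanging the order of summation gives
\[
R^{(k)}=\sum_{t=2-n}^{\ell}\langle\Gv_t,\yv_t-\yv\rangle.
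\]
Write $\tv'=\tv_{t-2n}$ and $\Gv'=\Gv_{t-2n}$. The two projections in
\eqref{eq:opt} and Young's inequality give, respectively,
\begin{align*}
2\eta\langle\Gv',\yv_t-\tv_t\rangle
&\le\|\tv_t-\tv'\|^2-\|\tv_t-\yv_t\|^2,\\
2\eta\langle\Gv_t,\tv_t-\yv\rangle
&\le\|\yv-\tv'\|^2-\|\yv-\tv_t\|^2\\
&\quad-\|\tv_t-\tv'\|^2,\\
2\eta\langle\Gv_t-\Gv',\yv_t-\tv_t\rangle
&\le\eta^2\|\Gv_t-\Gv'\|^2+\|\tv_t-\yv_t\|^2.
\end{align*}
Add these inequalities and telescope within each residue class modulo $2n$. Each
class starts from zero, so
\[
R^{(k)}\le\frac{n\|\yv\|^2}{\eta}+\frac\eta2\sum_t\|\Gv_t-\Gv_{t-2n}\|^2.
\]
The last $n$ coordinates of $\Gv_t$ are $D_{t,i}^n$, so they contribute at most
$nV(n)$ to the sum. The first coordinate of $\hat\gv_r$ has magnitude at most
$n_0/\sqrt n$ and vanishes for $r\notin[\ell]$. Averaging does not increase the
$\ell_2$ norm of a sequence, and differencing at most doubles it. This coordinate
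therefore contributes at most $4\ell n_0^2/n$. With $\eta=\rho/(n\sqrt h)$, we get
\[
R^{(k)}\le\frac{2\sqrt h}{\rho}\,n_k^3b_k^2
+\frac{\rho}{2\sqrt h}\bigl(V(n_k)+4\ell\,16^{-k}\bigr).
\]

\emph{Step 4: Sum over scales.}
By \eqref{eq:bk} and Lemma~\ref{lem:scales},
\[
\sum_{k=1}^KR^{(k)}\le4096\rho\sqrt h+65\rho\ell/\sqrt h\le4096\rho\Lambda.
\]
The total is at most $(2+182+64+4096)\rho\Lambda\le4400\rho\Lambda$.
\end{proof}

\begin{lemma}[Stability of the selected radius]
\label{lem:level}
Let $\delta_j=\rho_j\sqrt{h_j}$. For $0\le t\le T$ and $j=j_t$, we have
$|j_{t+1}-j|\le1$. Moreover, whenever $j\pm2$ is an allowed level,
\begin{equation}
\label{eq:gap}
\Phi_t(j\pm2)-\Phi_t(j)\ge\Gamma\delta_j/16.
\end{equation}
\end{lemma}

\begin{proof}
The function $\rho\mapsto F_t(\rho)$ is convex, since $N$ and $\cS_T$ are convex
and the objective is linear. Also,
\[
\frac{\psi_{i+1}-\psi_i}{\rho_{i+1}-\rho_i}
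=\Gamma\sqrt T\bigl(2\sqrt{i+2}-\sqrt{i+1}\bigr).
\]
For $y\ge0$, the derivative of $2\sqrt{y+2}-\sqrt{y+1}$ is at least
$1/(4\sqrt{y+2})$. Since $\rho_{i+1}-\rho_i=\rho_i$, the slopes
$\sigma_i=(\Phi_t(i+1)-\Phi_t(i))/\rho_i$ satisfy
\begin{equation}
\label{eq:slopes}
\sigma_{i+1}-\sigma_i\ge\frac{\Gamma\sqrt T}{4\sqrt{i+3}}.
\end{equation}
At the minimizer $j$, we have $\sigma_{j-1}\le0\le\sigma_j$ whenever these slopes
are defined. Therefore,
\begin{align*}
\Phi_t(j+2)-\Phi_t(j)&\ge\rho_{j+1}\sigma_{j+1}
\ge\frac{\Gamma\rho_j\sqrt T}{2\sqrt{j+3}},\\
\Phi_t(j-2)-\Phi_t(j)&\ge-\rho_{j-2}\sigma_{j-2}
\ge\frac{\Gamma\rho_j\sqrt T}{16\sqrt{j+1}}.
\end{align*}
Both bounds imply \eqref{eq:gap}.

By \eqref{eq:tail} with $n=1$, $x_{t+1}(\sv)\le1+N(\sv)$. Hence
$|F_{t+1}(\rho_i)-F_t(\rho_i)|\le2\rho_i$. Since $h_j\ge1$, we have
$\rho_j\le\delta_j$ and $\psi_j/T=\Gamma\rho_j/\sqrt{h_j}\le\Gamma\delta_j$. It
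follows that
\[
\Phi_{t+1}(j\pm2)-\Phi_{t+1}(j)
\ge\frac{\Gamma\delta_j}{16}-10\delta_j-\frac{\Gamma\delta_j}{32}>0.
\]
The slopes of $\Phi_{t+1}$ are increasing, as in \eqref{eq:slopes}. All its
minimizers therefore lie in $\{j-1,j,j+1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an epoch $\{a+1,\ldots,a'\}$ with level $j$ and length $\ell$. Let
$\hat x_t$ be the state of its planner, so that $\hat x_{a+1}=0$. Define its charge
\[
W=\sum_{t=a+1}^{a'}\gamma_t\hat x_t+\hat x_{a'+1}.
\]
Within an epoch, $x_t$ can differ from $\hat x_t$ only at the first time. The cost
at that time is covered by the last term of the preceding charge, and $x_1=0$.
Hence $\sum_{t\le T+1}\gamma_tx_t$ is at most the sum of the charges.

Let $j'=j_{a'}$, and let $\sv'$ attain $F_{a'}(\rho_{j'})$. By
Lemma~\ref{lem:level}, $|j'-j|\le2$, with equality unless the epoch is the last
one. Thus $N(\sv')\le4\rho_j$, and Lemma~\ref{lem:ball} applies with $\rho=4\rho_j$
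and $h=h_j$. Its comparator omits the arrivals up to time $a$. Restoring them
changes the comparator's linear cost by at most
$\sum_i\min\{i,\ell\}s_i'\le2\rho\Lambda$, by \eqref{eq:carry} with
$n=\lfloor h\rfloor$. Also, $\hat x_{a'+1}\le100\rho$. With $C_1=20000$, we obtain
\begin{equation}
\label{eq:charge}
W\le\sum_{t=a+1}^{a'}\gamma_tx_t(\sv')+C_1\delta_j
+\frac{C_1\ell\rho_j}{\sqrt{h_j}}.
\end{equation}

Put $\Phi_t^*=\Phi_t(j_t)$. Since $\sv'$ is feasible in the definition of
$F_a(\rho_{j'})$,
\[
\Phi_{a'}^*-\Phi_a(j')\ge\sum_{t=a+1}^{a'}\gamma_tx_t(\sv')
+\frac{\ell\psi_{j'}}{32T}.
\]
We have $\psi_{j'}\ge\psi_j/8$ and $\Gamma\ge256C_1$. The last term here is
therefore at least the last term of \eqref{eq:charge}, and
\[
W\le\Phi_{a'}^*-\Phi_a^*+C_1\delta_j-\bigl[\Phi_a(j')-\Phi_a(j)\bigr].
\]
The bracket is nonnegative. If another epoch follows, its level is $j'=j\pm2$ and
$\delta_{j'}\le4\delta_j$. By \eqref{eq:gap}, the bracket is then at least
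$\Gamma\delta_{j'}/64\ge C_1\delta_{j'}$, which cancels the corresponding term of
the next epoch. Summing over epochs and using $\Phi_0^*=\Gamma\delta_0$ gives
\[
\sum_{t=1}^{T+1}\gamma_tx_t\le\Phi_{T+1}^*-\Phi_0^*+C_1\delta_0\le\Phi_{T+1}^*.
\]

Finally, fix $\mm$, and let $j$ be the least level with $N(\mm)\le\rho_j$. It
exists because $N(\mm)\le T^{3/2}$. Then
\[
\Phi_{T+1}^*\le\Phi_{T+1}(j)\le\sum_{t=1}^{T+1}\gamma_tx_t(\sv(\mm))+2\psi_j,
\]
so Lemma~\ref{lem:linear} gives $\Reg_T(\mm)\le2L\psi_j$. If $j=0$, this equals
$2\Gamma LB\sqrt T$. Otherwise, $\rho_j<2N(\mm)$ and
\[
j+1<2+\log_2\frac{N(\mm)}{B}\le4\log\Bigl(2+\frac{N(\mm)}{B}\Bigr).
\]
The theorem follows with $C=8\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Every response has $s_i^2\le\alpha^{i-1}$, so \eqref{eq:geom} gives
$N(\mm)^2\le2\min\{T,\tau\}^3$. If $\sum_{i\le H}m_i=1$, then $s_i=0$ for $i>H$ and
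$N(\mm)^2\le H^3$. Substitute these bounds in Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for the Minimax Regret Lower Bounds}
\label{app:lower}

We use Khintchine's inequality \cite{Sz}: for independent uniform signs $\xi_i$ and
real numbers $\sigma_i$,
\[
\E\Bigl|\sum_i\xi_i\sigma_i\Bigr|\ge\Bigl(\frac12\sum_i\sigma_i^2\Bigr)^{1/2}.
\]

A \emph{block} of length $H=4n$ has four quarters of $n$ periods and its own
independent uniform sign $\xi$. Adapting \cite{A}, set $w_t=1$ in the first quarter
and $w_t=0$ in the others, and let
\[
c_t(x,u)=
\begin{cases}
0,&\text{quarters one and two},\\
\frac12L_x\alpha^nx,&\text{quarter three},\\
-\frac12L_x(1+\xi)x,&\text{quarter four}.
\end{cases}
\]
A \emph{block sequence} is a concatenation of blocks of fixed lengths, padded to
length $T$ with zero arrivals and costs. Every realization is admissible.

\begin{lemma}[Costs on a block sequence]
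\label{lem:block}
On a block sequence, $J_T(\ev_1)=0$, and every controller has
$\E[J_T^{\mathrm{on}}]\ge0$. For each $H$,
\[
J_T(\ev_H)=\mu-\sum_{\text{blocks }i}\xi_i\sigma_i,
\]
where $\mu,\sigma_i\ge0$ are deterministic and have the following properties.
\begin{enumerate}
\item If block $i$ has length $H\le\tau/2$, then $\sigma_i\ge L_xH^2/64$.
\item The number $\mu$ is a sum over arrivals. An arrival that $\ev_H$ withdraws in
the second half of a block of length $H'$ contributes at most $L_xH'/8$. All other
arrivals contribute zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The state of $\ev_1$ is $w_{t-1}$, which is zero in the second half of each block.
Consider a block of length $4n$ with third quarter $I$. Every feasible trajectory
has $x_{t+n}\le\alpha^nx_t$ for $t\in I$. Its cost on the block is thus at least
$-\frac12\xi L_x\alpha^n\sum_{t\in I}x_t$. These states are determined before $\xi$
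is revealed, so the controller's expected cost is nonnegative.

For $\ev_H$, the states are deterministic, and the block cost is
\[
\frac{L_x}2\sum_{t\in I}(\alpha^nx_t-x_{t+n})
-\xi\,\frac{L_x}2\sum_{t\in I}x_{t+n}.
\]
This identifies $\mu$ and $\sigma_i$. If $4n=H\le\tau/2$, the $n$ arrivals of the
block are all present throughout its fourth quarter, each with size at least
$\alpha^H\ge1/2$. Hence $\sigma_i\ge L_xn^2/4=L_xH^2/64$. An arrival contributes to
$\alpha^nx_t-x_{t+n}$ only if it is withdrawn at a time in $\{t,\ldots,t+n-1\}$,
and it then contributes at most one. This proves the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the expected regret on finitely supported random sequences
drawn independently of the controller. Write $\bar\sv=\sv(\bar\mm)$ and
$\bar q_i=\bar s_i/\alpha^{i-1}$.

\emph{Step 1: Short ages.}
As in \cite{AN}, take $w_t=1$ and $c_t=\xi_tL_xx$ with independent uniform signs.
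The controller and the policies $\ev_1$ and $\bar\mm$ all have mean cost zero. The
states of the two policies differ by at least $\bar s_2$ for $t\ge3$. Khintchine's
inequality and $T\ge4$ give
\begin{equation}
\label{eq:short}
\mathfrak{R}_T(\bar\mm)\ge\tfrac12\E|J_T(\bar\mm)-J_T(\ev_1)|
\ge\tfrac14L_x\bar s_2\sqrt T.
\end{equation}
Since $\bar s_i\le\alpha^{i-2}\bar s_2$ for $i\ge2$, \eqref{eq:geom} gives
$N(\bar\mm)^2\le8\min\{T,\tau\}^3\bar s_2^2$. Thus \eqref{eq:short} proves the
theorem when $\min\{T,\tau\}<2800$. Assume the contrary from now on.

\emph{Step 2: Scales of the reference.}
Let $H_k=4^k$, and let $K\ge1$ be the largest index with
$H_K\le\min\{T,\tau\}/700$. Define
\[
b_k=\bar q_{H_k}-\bar q_{H_{k+1}}\ \ (1\le k<K),\qquad b_K=\bar q_{H_K},
\]
and put $a_k=H_k^{3/2}b_k$ and $A_k=H_k^{3/2}\bar q_{H_k}$. Then
$A_k=\sum_{j=k}^K8^{k-j}a_j$, so $\|\mathbf{A}\|\le\frac87\|\mathbf{a}\|$.

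In $N(\bar\mm)^2$, the ages $2$ and $3$ contribute at most $13\bar s_2^2$. For
$k<K$, the ages $H_k\le i<H_{k+1}$ contribute at most $64A_k^2$. By
\eqref{eq:geom} and $\min\{T,\tau\}<2800H_K$, the ages $i\ge H_K$ contribute at
most $CA_K^2$. Hence
\begin{equation}
\label{eq:Na}
N(\bar\mm)\le C(\bar s_2+\|\mathbf{a}\|).
\end{equation}
In view of \eqref{eq:short}, we may assume $\mathbf{a}\ne\mathbf{0}$.

\emph{Step 3: The sequence.}
Run stages in the order $k=K,K-1,\ldots,1$. Stage $k$ consists of
\[
M_k=256+\Bigl\lceil\frac{Ta_k^2}{2H_k\|\mathbf{a}\|^2}\Bigr\rceil
\]
blocks of length $H_k$. The total length is at most
$T/2+257\cdot\frac43H_K\le T$.

We bound $\mu$ in Lemma~\ref{lem:block} for the policy $\ev_{H_k}$. An arrival in a
stage $j>k$ is withdrawn in the first half of its own block, because
$H_k\le H_j/4$. If an arrival enters and leaves within one stage $j\le k$, it
leaves in a first quarter, because $H_j$ divides $H_k$. Any other arrival that
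contributes to $\mu$ leaves in a stage $j<k$ and entered before that stage began.
There are at most $H_k$ such arrivals for each $j$. Therefore,
\[
\mu\le H_k\sum_{j<k}\frac{L_xH_j}{8}\le\frac{L_xH_k^2}{24}.
\]
By symmetry of the signs, Khintchine's inequality, and $M_k\ge256$,
\begin{align*}
\E[-J_T(\ev_{H_k})]_+
&\ge L_xH_k^2\Bigl(\frac{\sqrt{M_k}}{128\sqrt2}-\frac1{24}\Bigr)\\
&\ge\frac{L_xH_k^2\sqrt{M_k}}{400}.
\end{align*}

\emph{Step 4: The comparator.}
Let $S=\{k\in[K]:J_T(\ev_{H_k})<0\}$, and set
\[
\mm=\sum_{k\in S}b_k\ev_{H_k}+\Bigl(1-\sum_{k\in S}b_k\Bigr)\ev_1.
\]
For $2\le i\le T$, we have
$s_i(\mm)/\alpha^{i-1}\le\sum_{k:H_k\ge i}b_k\le\bar q_i$, so
$\mm\preceq\bar\mm$. The cost $J_T$ is affine in the policy on this sequence.
Lemma~\ref{lem:block} now gives
\begin{align*}
\mathfrak{R}_T(\bar\mm)&\ge\sum_{k=1}^Kb_k\,\E[-J_T(\ev_{H_k})]_+\\
&\ge\frac{L_x}{400}\sum_{k=1}^Ka_k\sqrt{H_kM_k}
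\ge\frac{L_x}{400}\|\mathbf{a}\|\sqrt{T/2}.
\end{align*}
Combine this with \eqref{eq:short} and \eqref{eq:Na}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Only the upper bound remains. Let $\lambda=s_2(\bar\mm)/\alpha\in[0,1]$. If
$\lambda=0$, playing $\ev_1$ gives zero regret. Otherwise, set
$B=N(\bar\mm)/\lambda\ge2\alpha\ge1$. Every $\mm\preceq\bar\mm$ has response
$(1-\lambda)\sv(\ev_1)+\lambda\sv'$ for some $\sv'\in\cS_T$ with $N(\sv')\le B$.

Run the controller of Theorem~\ref{thm:main} on a simulated storage with the same
arrivals and with costs
\[
c_t'(x,u)=\lambda^{-1}
c_t\bigl((1-\lambda)(w_{t-1},\alpha w_{t-1})+\lambda(x,u)\bigr).
\]
Play $\lambda$ times its action plus $1-\lambda$ times the action of $\ev_1$. The
resulting trajectory is feasible by convexity, and the observed subgradient of
$c_t$ is a subgradient of $c_t'$ at the simulated pair. The regret against $\mm$ is
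$\lambda$ times the simulated regret against $\sv'$. It is therefore at most
$C\lambda LB\sqrt T=CLN(\bar\mm)\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Use $M=\lfloor T/H\rfloor\ge T/(2H)$ blocks of length $H$. The policy $\ev_H$ never
withdraws in the second half of a block, and its states there are the same in every
block. By Lemma~\ref{lem:block},
\[
J_T(\ev_H)=-\sigma\sum_{i=1}^M\xi_i,\qquad\sigma\ge L_xH^2/64.
\]

A sum $Z$ of $M'$ independent signs has $\E Z^2=M'$ and $\E Z^4\le3M'^2$. The
Paley--Zygmund inequality and symmetry give $\Pr(Z\ge\sqrt{M'/2})\ge1/24$. Split
the $M$ signs into $d\le M$ groups, each of size at least $M/(2d)$. The event
\[
\mathcal{E}=\Bigl\{\sum_i\xi_i\ge\tfrac12\sqrt{dM}\Bigr\}
\]
then has probability at least $24^{-d}$. On $\mathcal{E}$,
\[
-J_T(\ev_H)\ge L_xH^{3/2}\sqrt{dT}/200.
\]

Let $\bar J(\boldsymbol{\xi})$ be the controller's expected cost given the signs.
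Since $J_T(\ev_1)=0$, the hypothesis gives
$\bar J(\boldsymbol{\xi})\le BL_x\sqrt T$ for every $\boldsymbol{\xi}$.
Lemma~\ref{lem:block} gives $\E\bar J\ge0$. Consequently,
\[
\E[\bar J\mid\mathcal{E}]\ge-24^dBL_x\sqrt T\ge-L_xH^{3/2}\sqrt T/400.
\]
Some sign vector in $\mathcal{E}$ has $\bar J$ at least this large. Adding the
lower bound on $-J_T(\ev_H)$ for that vector proves the theorem.
\end{proof}

\end{document}
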